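# The Exact Value of Look-Ahead in α-Fair Discounted-Rate Allocation over Heterogeneous Wireless Interfaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile device that can forecast its wireless capacities may defer delay-tolerant traffic to better slots. How much is a forecast of $w$ slots worth? We answer this question for Discounted Rate Utility Maximization (DRUM) with weighted α-fair utilities, $0<\alpha<1$, exact forecasts, and any number of flows that share interface capacities and have discount factors at most $\beta<1$. Let $\varepsilon=\beta^{(1-\alpha)(w+1)}$. We prove that Receding Horizon Control (RHC), with no terminal reward, produces the exact prescient optimum of an instance whose priority weights are lowered, slot by slot, by at most a fraction $\varepsilon$. When priced interfaces may vary over time, this yields the exact competitive ratio of RHC. It also yields the best ratio of any online algorithm that does not know the horizon in advance, which RHC attains after all prices are rescaled by one constant. For $\alpha=1/2$ the two ratios are $1-\beta^{w+1}$ and $1-(\varepsilon/(2-\varepsilon))^2$. With a constant cellular link and a free secondary link, RHC loses a fraction $\Theta(\varepsilon^2)$ in the worst case and no online algorithm has a better order, with constants depending only on $\alpha$. Averaging Fixed Horizon Control can lose $\Omega(1/w^2)$. For proportional fairness on these two links, the per-slot loss of RHC is exponentially small if capacities are bounded, while no finite window removes the loss if they are not. Finally, for every $\alpha>0$, the prescient optimum serves in each slot exactly the flows whose discount factors lie below a threshold.**

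## I. Introduction

A phone typically has a metered cellular link that is always present and secondary links, such as WiFi, that come and go. Its applications differ in how long they can wait, and its connectivity can be forecast over short periods [4]. ElAzzouni, Ekici and Shroff [1] modeled this situation in the DRUM framework of Eryilmaz and Koprulu [2]. Each flow earns a concave utility of an exponentially discounted average of its rates, and a larger discount factor represents greater tolerance of delay. The central design question is: **how far ahead must the device see, and what should it do with what it sees?**

Two kinds of predictive algorithm have been studied. The first is **averaging over fixed-horizon plans** (AFHC), introduced in [5] and studied further in [6]. For DRUM with unit weights, [1] gives AFHC a competitive ratio of at least $1-\frac{G\beta}{D(1-\beta)(w+1)}$. Here $G$ bounds the derivative of the utility and $D$ depends on the price and the capacities. This bound does not cover the α-fair utilities [3], whose derivative is unbounded. Guarantees with loss $O(1/w)$ are also known for online optimization with switching costs beyond convexity [7].

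The second kind is **re-planning in every slot** (RHC). It performed better than AFHC in the simulations of [1], where it was left unanalyzed and the observed loss was read as having order $1/w$. Exponential guarantees for predictive algorithms are known in other settings. The results of [8], [9] assume strongly convex and smooth costs, and [9] excludes constraints. The constrained results of [10] need regularity of the active constraints near the optimal trajectory.

Three features put DRUM outside these results. 1) The curvature of an α-fair utility is bounded neither above nor away from zero. 2) Flows are often idle, so active constraints change throughout the horizon. 3) Flows forget at different speeds. Capacity can be moved forward in time through a slow flow and backward through a fast one, and such a chain of exchanges could amplify a distant forecast revision. We show that α-fairness orders the flows in a way that lets every such chain be shortened to one that only moves forward. Our contributions are the following.

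1) For $0<\alpha<1$, we show that the closed-loop allocation of RHC is exactly optimal, over the whole horizon, for weights within a factor $1-\varepsilon$ of the true ones (Theorem 2). The factor does not depend on the number of flows, their weights, the capacities, the prices or the horizon.

2) For the same utilities, time-varying priced interfaces and an unknown horizon, we find the exact competitive ratio of RHC and the exact optimal ratio, for every $w\ge0$. In the two-link model of [1], we show that RHC has the optimal order of loss, $\beta^{2(1-\alpha)(w+1)}$ (Theorem 1). AFHC does not (Proposition 1).

3) In the two-link model with bounded capacity, we prove exponentially small loss for proportional fairness, and for $\log(1+r)$ with unit weights. For proportional fairness, the capacity bound cannot be dropped (Theorem 3).

4) For every $\alpha>0$, we prove that the prescient optimum is a threshold policy in the discount factor (Theorem 4). This gives an exact form to the burstiness of delay-tolerant flows observed numerically in [1].

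Our work is closest to [1], [9] and [10]. Several of its tools have precedents. Viewing a receding horizon controller as optimal for a modified cost is known in control as inverse optimality [11]. Our modification is a bounded reweighting, and it holds under arbitrary time-varying capacities. Following a perturbation along paths is in the spirit of the ripple theory of network flows [12]. Utilities of discounted past consumption, and their first-order conditions, appear in economics in [13], [14]. The step from approximate prices to a competitive ratio is the usual conjugate duality argument, used without look-ahead or usage costs in [15], [16]. To our knowledge, the ordering of flows in Lemma 1 and the sharp revision bound in Lemma 3 are new.

## II. System Model

There are $N$ backlogged flows and slots $t=1,\dots,T$. Flow $i$ receives total rate $u_i[t]\ge0$, and $v[t]=\sum_i u_i[t]$.

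*A. Channel Model:* In the **general model** there are finitely many interfaces. In each slot, each interface has an arbitrary nonnegative capacity and price per unit rate, and the total capacity is positive. All flows use an interface on the same terms. Let $C_t(v)$ be the least cost of carrying total rate $v$ in slot $t$. It is convex and piecewise linear, with $C_t(0)=0$, and is $+\infty$ above the total capacity.

The **basic model** is the special case studied in [1]. It has a cellular link with capacity $1$ and constant price $p_c$, and a free secondary link with capacity $c[t]$.

An online algorithm knows the parameters of the flows. In slot $t$ it knows the capacities and prices through slot $t+w$. Unless stated otherwise, it learns $T$ only when slot $T+1$ would enter this window.

*B. Flow Utility:* Flow $i$ has a weight $\omega_i>0$ and a discount factor $\beta_i\in[0,\beta]$, where $0<\beta<1$. We use the recursive form of the discounted rate, as does the analysis in [1]:

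$$R_i[t]=\beta_iR_i[t-1]+(1-\beta_i)u_i[t],\qquad R_i[0]=0. \tag{1}$$

The flow earns $\omega_iU(R_i[t])$ in each slot. The α-fair utility is $U_\alpha(r)=r^{1-\alpha}/(1-\alpha)$ for $\alpha>0$, $\alpha\neq1$, and $U_1(r)=\log r$. We also consider $U(r)=\log(1+r)$, always with unit weights.

## III. Problem Formulation

The prescient solution OPT solves

$$\textbf{P1}:\quad \max_{u\ge0}\ \text{Reward}(u)=\sum_{t=1}^T\Big(\sum_{i=1}^N\omega_iU(R_i[t])-C_t(v[t])\Big).$$

A *plan on* $[a,H]$ is the maximizer of the same sum restricted to slots $a,\dots,H$, from a given state $R[a-1]$. It is unique, because $U$ is strictly concave and $R$ determines $u$. Under $U_\alpha$ a plan has $R_i[s]>0$ throughout, since capacity is positive and $U_\alpha'(0)=\infty$.

For a plan, define

$$\mu_i[s]=(1-\beta_i)\omega_iU'(R_i[s]),\qquad q_i[s]=\mu_i[s]+\beta_iq_i[s+1],\qquad q_i[H+1]=0. \tag{2}$$

Thus $q_i[s]>0$ is the marginal value of serving flow $i$ in slot $s$. The optimality conditions state that there are prices $\pi[s]$ such that

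$$q_i[s]\le\pi[s],\ \text{with equality if } u_i[s]>0;\qquad v[s]\in\arg\max_{v\ge0}\{\pi[s]v-C_s(v)\}. \tag{3}$$

Under $U_\alpha$, equation (1) gives, for $a<s\le H$,

$$\mu_i[s-1]\ge\beta_i^\alpha\mu_i[s]. \tag{4}$$

Equality holds if $u_i[s]=0$. The inequality is strict if $u_i[s]>0$ and $\beta_i>0$.

## IV. Online Predictive Rate Allocation

*A. Receding Horizon Control (RHC):* In slot $t$, compute the plan on $[t,\min(t+w,T)]$ from the current state and implement its first slot.

*B. Scaled RHC:* For $\kappa>0$, the algorithm $\text{RHC}_\kappa$ runs RHC with all weights multiplied by $\kappa$. Equivalently, it divides all prices by $\kappa$ when planning. It is evaluated with the true weights and prices.

*C. Averaging Fixed Horizon Control (AFHC):* Run $w+1$ copies of an algorithm that plans every $w+1$ slots, from its own state, and follows each plan to the end. The copies have different offsets, and plans are truncated at the two ends of the horizon. AFHC implements their average [1], [5].

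## V. Competitive Ratio of RHC

**Definition 1.** *For fixed $\alpha\in(0,1)$, $\beta$ and $w$, the competitive ratio of an algorithm is the infimum of $\mathbb E[\text{Reward(ALG)}]/\text{Reward(OPT)}$ over all instances of the model under consideration. The infimum includes $N$, $T$, the weights and the discount factors $\beta_i\le\beta$.*

For $0<\alpha<1$, write

$$\gamma=1-\alpha,\qquad b=\beta^\gamma,\qquad \varepsilon=b^{w+1},\qquad f(\theta)=\frac{\theta^{\gamma/\alpha}(1-\gamma\theta)}{\alpha}.$$

We have $f(1)=1$ and $f'(\theta)=\gamma\alpha^{-2}\theta^{\gamma/\alpha-1}(1-\theta)$. So $f$ increases on $[0,1]$ and decreases afterwards. The number

$$\kappa^*=\frac{1-(1-\varepsilon)^{\gamma/\alpha}}{\gamma\,\big(1-(1-\varepsilon)^{1/\alpha}\big)}$$

solves $f(\kappa^*)=f((1-\varepsilon)\kappa^*)$. Hence $(1-\varepsilon)\kappa^*<1<\kappa^*$.

**Theorem 1.** *Let $U=U_\alpha$ with $0<\alpha<1$, and let $w\ge0$.*

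*(a) In the general model, the competitive ratio of RHC is exactly*

$$f(1-\varepsilon)=(1-\varepsilon)^{(1-\alpha)/\alpha}\Big(1+\frac{1-\alpha}{\alpha}\,\varepsilon\Big).$$

*(b) In the general model, $\text{RHC}_{\kappa^*}$ has competitive ratio $f(\kappa^*)$. No deterministic or randomized online algorithm has a larger ratio.*

*(c) In the basic model, RHC has competitive ratio at least $f(1-\varepsilon)\ge1-K_\alpha\varepsilon^2$, where $K_\alpha=\max\{1,\gamma/(2\alpha^2)\}$. Every online algorithm, even one that is randomized and knows $T$, has ratio at most $1-k_\alpha\varepsilon^2$. The constant $k_\alpha>0$ depends only on $\alpha$.*

We comment on the theorem before proving it. First, in both models, the window needed for a small relative loss $\delta$ is

$$w+1=\frac{\log(1/\delta)+O_\alpha(1)}{2(1-\alpha)\log(1/\beta)}.$$

Second, mixing delay classes costs nothing in the general model: the worst case is a single flow with the largest discount factor. Third, as $w\to\infty$, the losses in (a) and (b) are asymptotic to $\gamma\varepsilon^2/(2\alpha^2)$ and $\gamma\varepsilon^2/(8\alpha^2)$. Unmodified RHC is therefore asymptotically within a factor of four of the best possible loss.

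The guarantees come from a stronger statement about the allocation itself. We prove it in two cases at once.

- **Case F.** The model is general, $U=U_\alpha$ with $0<\alpha<1$, and $\varepsilon=b^{w+1}$.
- **Case L.** The model is basic with $c[t]\le c_{\max}$, and $U$ is $\log r$ or $\log(1+r)$. Put $W=\sum_i\omega_i$ and $\bar p=\max\{p_c,W\}$. In this case $\varepsilon$ stands for the following quantity, which we assume is less than $1$:

$$\varepsilon_L=\frac{\bar p\,(2+c_{\max})}{(1-\beta)\min_i\omega_i}\,\beta^{w+1}.$$

**Theorem 2.** *In Cases F and L, for every instance there are numbers $\theta_i[t]\in[1-\varepsilon,1]$ such that the allocation implemented by RHC is the exact solution of P1 when flow $i$ has weight $\theta_i[t]\omega_i$ in slot $t$.*

The proof uses three lemmas. Lemma 1 orders the flows within one plan. Lemma 2 shows that seeing one more slot raises all marginal values. Lemma 3 bounds the increase. A fourth lemma then converts Theorem 2 into a reward guarantee.

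**Lemma 1.** *Consider a plan on $[a,H]$ from any state, under $U_\alpha$ with any $\alpha>0$ or under $\log(1+r)$. If $\beta_m\ge\beta_k$, then $\max\{1,q_m[s]/q_k[s]\}$ is nonincreasing on $[a,H]$.*

*Proof.* Put $\rho[s]=q_m[s]/q_k[s]$. Suppose that $a<s\le H$ and

$$u_k[s]=0,\qquad q_m[s+1]\le\rho[s]\,q_k[s+1]. \tag{5}$$

We claim that $\rho[s-1]\ge\rho[s]$ under $U_\alpha$, with strict inequality if $u_m[s]>0$. Under $\log(1+r)$ we claim the weak inequality when $\rho[s]>1$.

Under $U_\alpha$, we have $\beta_k>0$, since $u_k[s]=0$ and $R_k[s]>0$. Let $x=q_m[s+1]/q_m[s]$ and $h(y)=y+y^\alpha(1-yx)$. Equations (2), (4) and (5) give

$$\frac{q_k[s-1]}{q_k[s]}\le h(\beta_k),\qquad \frac{q_m[s-1]}{q_m[s]}\ge h(\beta_m).$$

The second inequality is strict if $u_m[s]>0$. Now

$$h(\beta_m)-h(\beta_k)=(\beta_m-\beta_k)(1-\beta_m^\alpha x)+(\beta_m^\alpha-\beta_k^\alpha)(1-\beta_kx).$$

By (2), $\beta_kx\le\beta_mx\le1$. Applying (4) termwise to $q_m[s]=\sum_{j\ge0}\beta_m^j\mu_m[s+j]$ gives $\beta_m^\alpha x\le1$. Both products are therefore nonnegative, which proves the claim.

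Under $\log(1+r)$ with unit weights, every $q_i[s]$ is at most $1$. Thus $q:=q_k[s]<1$. This forces $\beta_k>0$, since an idle flow with $\beta_k=0$ has $q_k[s]=1$. For $\beta_i>0$, equation (1) gives

$$\mu_i[s-1]\ge\frac{\beta_i\mu_i[s]}{1-\mu_i[s]},$$

with equality if $u_i[s]=0$. Put $x=q_m[s+1]/\rho[s]$, $z=q-yx$ and $h(y)=yq+yz/(1-z)$. Using (5) and $\rho[s]>1$, we get $q_k[s-1]\le h(\beta_k)$ and $q_m[s-1]\ge\rho[s]h(\beta_m)$. For $y\in[\beta_k,\beta_m]$ we have $0<z<1$, and

$$h'(y)=\frac{z(2-z)(1-q)}{(1-z)^2}\ge0.$$

This proves the claim in the second case.

We now show, by backward induction on $s$, that $\rho[s]>1$ implies $\rho[s-1]\ge\rho[s]$. If $\rho[s]>1$, then $q_k[s]<\pi[s]$, so $u_k[s]=0$. The second part of (5) is trivial for $s=H$. For $s<H$ it holds because either $\rho[s+1]\le1$ or, by induction, $\rho[s+1]\le\rho[s]$. So the claim applies. ∎

For any plan, define the envelope

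$$Q_k[s]=\max\{q_m[s]:\beta_m\ge\beta_k\}.$$

Then $q_k[s]\le Q_k[s]\le\pi[s]$, and $Q_m[s]\le Q_k[s]$ whenever $\beta_m\ge\beta_k$. By Lemma 1, $Q_k/q_k$ is nonincreasing and at least $1$. Multiplying (2) by $Q_k[s]/q_k[s]$ therefore gives

$$\nu_k[s]:=Q_k[s]-\beta_kQ_k[s+1]\ \ge\ \mu_k[s],\qquad a\le s\le H. \tag{6}$$

For the next two lemmas, fix $t$ with $H=t+w<T$. Plain symbols refer to the plan that RHC makes in slot $t$, on $[t,H]$. Symbols with a tilde refer to the plan it makes in slot $t+1$, on $[t+1,H+1]$. We set $\tilde R[t]=R[t]$ and $\tilde\mu[t]=\mu[t]$. The prefix $\Delta$ denotes new minus old, and $S_i=R_i/(1-\beta_i)$.

**Lemma 2.** *(i) $\Delta q_i[s]\ge0$ for all $i$ and $t<s\le H+1$.*

*(ii) If $t<d\le H$ and the two plans differ somewhere on $[t+1,d]$, then $\Delta R_m[d]>0$ for some flow $m$.*

*Proof.* Let $g$ be nondecreasing with $g(0)=0$, and put $g_i[s]=g(\Delta q_i[s])$. By (3), $\Delta u_i[s]>0$ implies $\Delta q_i[s]\ge\Delta\pi[s]$, and $\Delta u_i[s]<0$ implies $\Delta q_i[s]\le\Delta\pi[s]$. Also $\Delta\pi[s]\Delta v[s]\ge0$. Hence

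$$\sum_ig_i[s]\Delta u_i[s]\ge g(\Delta\pi[s])\Delta v[s]\ge0.$$

Substitute $\Delta u_i[s]=\Delta S_i[s]-\beta_i\Delta S_i[s-1]$, sum over $s$, and use $\Delta S_i[t]=0$. This yields

$$\sum_i\sum_{s=t+1}^d\Delta S_i[s]\big(g_i[s]-\beta_ig_i[s+1]\big)+\sum_i\beta_ig_i[d+1]\Delta S_i[d]\ge0. \tag{7}$$

By strict concavity, $\Delta S_i[s]$ and $\Delta\mu_i[s]$ have opposite signs or are both zero.

For (i), take $g(z)=\min\{z,0\}$ and $d=H$. The last sum in (7) vanishes, since $\Delta q_i[H+1]=\tilde q_i[H+1]>0$. Moreover,

$$g_i[s]-\beta_ig_i[s+1]=g\big(\Delta\mu_i[s]+\beta_i\Delta q_i[s+1]\big)-g\big(\beta_i\Delta q_i[s+1]\big).$$

This is zero or has the sign of $\Delta\mu_i[s]$. So every term of the double sum is nonpositive, and all of them must vanish. If $s$ were the last slot with $\Delta q_i[s]<0$, then $g_i[s]<0=g_i[s+1]$ and $\Delta\mu_i[s]<0$. That term would be negative, a contradiction.

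For (ii), take $g(z)=z$. The double sum equals $\sum_{i,s}\Delta S_i[s]\Delta\mu_i[s]$, which is negative. Thus the last sum in (7) is positive. By (i), some $\Delta S_m[d]$ is positive. ∎

**Lemma 3.** *In Cases F and L, every flow $k$ satisfies*

$$\beta_k\tilde Q_k[t+1]\le Q_k[t]-(1-\varepsilon)\mu_k[t]. \tag{8}$$

*Proof.* **Step 1: allowances.** For $t\le s\le H$, let $A_s=1+b+\dots+b^{H-s}$ and define

$$e_k[s]=\frac{b^{H+1-s}}{A_s}\,Q_k[s]\quad\text{(Case F)},\qquad e_k[s]=\beta^{H+1-s}\bar p\quad\text{(Case L)}.$$

We verify three properties:

- (E1) $\beta_ke_k[s+1]\le e_k[s]$ for $t\le s<H$.
- (E2) If $\tilde R_k[H]\ge R_k[H]$, then $\beta_k\tilde q_k[H+1]\le e_k[H]$.
- (E3) $e_k[t]\le\varepsilon\,\nu_k[t]$.

In Case F, (4) gives $\beta_m\mu_m[s+1]\le b\mu_m[s]$, so $q_m[s]\le A_s\mu_m[s]$. Equivalently, $\beta_mq_m[s+1]\le(1-1/A_s)q_m[s]$. Taking the maximum over flows with $\beta_m\ge\beta_k$ gives

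$$\beta_kQ_k[s+1]\le(1-1/A_s)\,Q_k[s].$$

This proves (E3). Together with $A_s-1=bA_{s+1}$, it proves (E1). For (E2),

$$\beta_k\tilde\mu_k[H+1]\le b\tilde\mu_k[H]\le b\mu_k[H]\le bQ_k[H]=e_k[H].$$

In Case L, (E1) is immediate. Since $R_k\le1+c_{\max}$, we have $\mu_k[t]\ge(1-\beta)\min_i\omega_i/(2+c_{\max})$, and (6) gives (E3). For (E2) it suffices to show $\tilde q_k[H+1]\le\bar p$. Under $\log(1+r)$, this holds because $\tilde q_k\le1\le W$. Under $\log r$, suppose $\tilde\pi[H+1]>p_c$. Then the total rate in slot $H+1$ is at least $1$. Each flow served there has $\tilde\pi=\tilde\mu_i\le\omega_i/\tilde u_i$. Multiplying by $\tilde u_i$ and summing gives $\tilde\pi[H+1]\le W$.

If $w=0$, then (E2) applies to all flows. For $\beta_m\ge\beta_k$ it gives $\beta_k\tilde q_m[t+1]\le e_m[t]\le e_k[t]$. Since $Q_k[t+1]=0$, inequality (8) follows from (E3) and (6). From now on let $w\ge1$.

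**Step 2: an excess propagates forward.** Put $Z_k[s]=Q_k[s]+e_k[s]$. This is a nondecreasing function of $Q_k[s]$, and it is the same function for all flows. Call flow $k$ *high* at $s$ if $\tilde q_k[s]>Z_k[s]$. Call it *ahead* at $s$ if $\tilde R_k[s]\ge R_k[s]$. All flows are ahead at $t$.

If $k$ is high and ahead at a slot $s$ with $t<s<H$, then (6) and (E1) give

$$\beta_k\tilde q_k[s+1]=\tilde q_k[s]-\tilde\mu_k[s]>Z_k[s]-\mu_k[s]\ge\beta_kZ_k[s+1].$$

So $k$ is high at $s+1$. On the other hand, no flow is both high and ahead at $H$. Indeed, if $k$ is ahead at $H$, then (E2) gives $\tilde q_k[H]\le\mu_k[H]+e_k[H]\le Z_k[H]$.

**Step 3: no flow is high at $t+1$.** Suppose that some flow is. Let $d\in[t+1,H]$ be the first slot at which no flow is both high and ahead. We first establish the following fact.

(†) For each $j\in[t+1,d]$, there are a flow $k$ and a slot $s\in[j,d]$ such that $k$ is high at both $j$ and $s$, and $u_k[s]>\tilde u_k[s]$.

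There is a flow $k$ that is high at $j$ and ahead at $j-1$. For $j=t+1$ this is our supposition, and for larger $j$ it follows from the choice of $d$ and Step 2. This flow stays high as long as it stays ahead, so it cannot be ahead on all of $[j,d]$. Let $s$ be the first slot of $[j,d]$ at which it is not ahead. Then $k$ is high at $s$, and (1) gives $u_k[s]>\tilde u_k[s]$. This proves (†).

In particular, the two plans differ on $[t+1,d]$. By Lemma 2(ii), some flow $m$ has $\Delta R_m[d]>0$. Let $[j,d]$ be the maximal interval ending at $d$ on which $\Delta R_m>0$. Then $j\ge t+1$ and $\tilde u_m[j]>u_m[j]\ge0$, so $\tilde q_m[j]=\tilde\pi[j]$. Take $k$ and $s$ from (†) for this $j$. There are two cases.

*Suppose $\beta_k\le\beta_m$.* Then $Q_m[j]\le Q_k[j]$, and

$$\tilde q_m[j]\ge\tilde q_k[j]>Z_k[j]\ge Z_m[j].$$

So $m$ is high at $j$.

*Suppose $\beta_k>\beta_m$.* Since $\tilde q_k[j]\le\tilde q_m[j]$, Lemma 1 applied to the new plan gives $\tilde q_k[s]\le\tilde q_m[s]$. Since $u_k[s]>0$, we have $Q_k[s]=\pi[s]\ge Q_m[s]$. Hence

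$$\tilde q_m[s]\ge\tilde q_k[s]>Z_k[s]\ge Z_m[s].$$

So $m$ is high at $s$.

In both cases $m$ is high at some slot of $[j,d]$ and ahead on all of $[j,d]$. By Step 2 it is high and ahead at $d$. This contradicts the choice of $d$.

**Step 4: conclusion.** For $\beta_m\ge\beta_k$, Step 3 gives $\tilde q_m[t+1]\le Z_m[t+1]\le Z_k[t+1]$. Thus $\tilde Q_k[t+1]\le Z_k[t+1]$. Using (E1), (E3) and (6),

$$\beta_k\tilde Q_k[t+1]\le\beta_kQ_k[t+1]+e_k[t]\le Q_k[t]-(1-\varepsilon)\nu_k[t]\le Q_k[t]-(1-\varepsilon)\mu_k[t].\qquad∎$$

*Proof of Theorem 2.* Now let $u[t]$, $R[t]$ and $\mu[t]$ describe the implemented trajectory. Let $q_i^-[t]$, $q_i^+[t]$ and $\pi[t]$ be the values of $q_i[t]$, $Q_i[t]$ and the slot-$t$ price in the plan made in slot $t$. Set $q_i^\pm[T+1]=0$. Then $q_i^-[t]\le q_i^+[t]\le\pi[t]$, with equality throughout if $u_i[t]>0$. Moreover,

$$q_i^-[t]\le\mu_i[t]+\beta_iq_i^-[t+1],\qquad q_i^+[t]\ge(1-\varepsilon)\mu_i[t]+\beta_iq_i^+[t+1]. \tag{9}$$

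For $t+w<T$, these inequalities follow from Lemmas 2(i) and 3. For $t+w\ge T$, the next plan is the tail of the current one, and they follow from (2) and (6).

Define $\hat q_i[T+1]=0$ and, going backward,

$$\hat q_i[t]=\max\big\{q_i^-[t],\ (1-\varepsilon)\mu_i[t]+\beta_i\hat q_i[t+1]\big\}.$$

Induction using (9) gives $q_i^-\le\hat q_i\le q_i^+$. It also gives

$$\theta_i[t]:=\frac{\hat q_i[t]-\beta_i\hat q_i[t+1]}{\mu_i[t]}\in[1-\varepsilon,1].$$

So $\hat q$ and $\pi$ satisfy (2) and (3) on $[1,T]$ for the weights $\theta_i[t]\omega_i$. By concavity, these conditions imply optimality. ∎

**Lemma 4.** *Suppose that $u$ satisfies (2) and (3) on $[1,T]$ for weights $\theta_i[t]\omega_i$. Put $\lambda_i[t]=\theta_i[t]\omega_iU'(R_i[t])$. Then there is $\Pi\ge0$ such that, with the true weights,*

$$\text{Reward}(u)=\Pi+\sum_{i,t}\big(\omega_iU(R_i[t])-\lambda_i[t]R_i[t]\big),$$

$$\text{Reward(OPT)}\le\Pi+\sum_{i,t}\sup_r\big(\omega_iU(r)-\lambda_i[t]r\big).$$

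*Proof.* Let $\hat q$ and $\pi$ be the marginal values and prices of the reweighted problem. Put $\Pi=\sum_t(\pi[t]v[t]-C_t(v[t]))$, which is nonnegative by (3). For any feasible allocation $u'$, summation by parts and (3) give

$$\sum_{i,t}\lambda_i[t]R_i'[t]=\sum_{i,t}\hat q_i[t]u_i'[t]\le\sum_t\pi[t]v'[t]\le\Pi+\sum_tC_t(v'[t]).$$

Both inequalities are equalities for $u'=u$. Substituting into P1 proves the lemma. ∎

*Proof of Theorem 1.* **Guarantees.** By Theorem 2, $\text{RHC}_\kappa$ satisfies the hypothesis of Lemma 4 with $\theta_i[t]\in[(1-\varepsilon)\kappa,\kappa]$. For a single pair $(i,t)$,

$$\omega U_\alpha(R)-\lambda R=(1-\gamma\theta)\,\omega U_\alpha(R),\qquad \sup_r\big(\omega U_\alpha(r)-\lambda r\big)=\alpha\theta^{-\gamma/\alpha}\,\omega U_\alpha(R).$$

The quotient of these two quantities is $f(\theta)\le1$. Since $\Pi\ge0$, the ratio of $\text{RHC}_\kappa$ is at least $\min\{f((1-\varepsilon)\kappa),f(\kappa)\}$. Taking $\kappa=1$ and $\kappa=\kappa^*$ gives the guarantees in (a), (b) and (c).

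To obtain $K_\alpha$, write

$$1-f(1-\varepsilon)=\frac{\gamma\varepsilon^2}{\alpha^2}\int_0^1z(1-\varepsilon z)^{\gamma/\alpha-1}dz.$$

For $\alpha\le1/2$ the integral is at most $1/2$. For $\alpha>1/2$ it is at most its value at $\varepsilon=1$, which is $\alpha^2/\gamma$.

**Tightness in (a) and (b).** Take one flow with discount factor $\beta$ and weight $1$. Slot 1 offers capacity $1$ at price $p=(1-\beta)^\gamma/(1-b)$. Every later slot offers only a free capacity $\delta$.

For $\delta=0$, buying $x$ in slot 1 earns $p\big((1-b^T)x^\gamma/\gamma-x\big)$. This is maximized at $x=(1-b^T)^{1/\alpha}$, and the fraction of the maximum earned by $x$ is

$$f\big(x^\alpha/(1-b^T)\big). \tag{10}$$

A positive $\delta$ does not lower OPT. By subadditivity of $U_\alpha$, it adds at most $TU_\alpha(\delta)$ to any reward. We let $\delta\to0$ and then $T\to\infty$.

The first purchase of RHC tends to $(1-\varepsilon)^{1/\alpha}$, the unique maximizer for $w+1$ slots. By (10), its ratio tends to $f(1-\varepsilon)$. This proves (a).

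In slot 1, no online algorithm can distinguish $T=w+1$ from a long horizon. Let $x$ be its expected purchase and put $\theta=x^\alpha$. By concavity in $x$ and (10), its ratio is at most

$$\min\{f(\theta),f(\theta/(1-\varepsilon))\}+o(1),$$

uniformly in $x\in[0,1]$. If $\theta\le(1-\varepsilon)\kappa^*$, the first term is at most $f(\kappa^*)$. Otherwise the second term is. This proves (b).

**The impossibility bound in (c).** Take two flows with

$$\beta_1=\beta,\quad \omega_1=\gamma(1-b)(1-\beta)^{-\gamma},\qquad \beta_2=0,\quad\omega_2=\gamma.$$

With these weights, a single allocation $z$ to either flow earns $z^\gamma$ over an infinite horizon. Put $\sigma=2^{1/\alpha}-1/2$. In scenario A, $c[1]=M$ and all other secondary capacities are zero. Scenario B differs only in that $c[w+2]=M\sigma\beta^{w+1}$. The scenarios look identical in slot 1.

For fixed $T$, the cellular link adds at most a constant to the reward. This is negligible after dividing by $M^\gamma$ and letting $M\to\infty$. If flow 1 receives a share $x$ of $c[1]$, the normalized rewards are then at most

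$$F_A(x)=x^\gamma+(1-x)^\gamma,$$

$$F_B(x)=(1-\varepsilon)x^\gamma+(1-x)^\gamma+2^\alpha\varepsilon(x+\sigma)^\gamma.$$

The last term comes from the best split in slot $w+2$, which is feasible because $\sigma\ge x$. As $T\to\infty$, the normalized rewards of OPT tend to $\max F_A$ and $\max F_B$. Both functions are concave, so for a randomized algorithm we may take $x$ to be the expected share.

Put $\zeta=\varepsilon/176$. The function $F_A$ is maximized at $1/2$, and $F_A''\le-2\alpha\gamma$. So if $x<1/2-\zeta$, the loss in scenario A is at least $\alpha\gamma\zeta^2$.

Next, $F_B'(1/2)=-2^{\alpha-1}\gamma\varepsilon\le-\gamma\varepsilon/2$, and $|F_B''|\le22\gamma$ on $[1/4,1/2]$. Hence $F_B'\le-\gamma\varepsilon/4$ on $[1/2-2\zeta,1)$. So if $x\ge1/2-\zeta$, the loss in scenario B is at least $\gamma\varepsilon\zeta/4\ge\alpha\gamma\zeta^2$.

Both maxima are at most $2+2^\alpha(1+\sigma)^\gamma$, which depends only on $\alpha$. This proves (c). ∎

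Averaging does not share the exponential rate, even on a constant channel.

**Proposition 1.** *For fixed $\alpha,\beta\in(0,1)$, the competitive ratio of AFHC in the basic model is at most $1-\Omega(1/w^2)$.*

*Proof.* Take one flow with weight $1$ and discount factor $\beta$. Let $c[t]\equiv0$ and $p_c=(1-\beta)^{-\alpha}$. Then $r^*=1-\beta$ maximizes $U_\alpha(r)-p_cr$.

In any plan, $q[s]\le p_c$. Otherwise, at a slot maximizing $q$ we would have $u[s]=1$ and $R[s]\ge r^*$. This gives $q[s]\le(1-\beta)p_c+\beta q[s]$, a contradiction.

Consequently, $u[s]>0$ implies $q[s]=p_c$, so $\mu[s]\ge(1-\beta)p_c$ and $R[s]\le r^*$. Each copy in AFHC therefore keeps $R\le r^*$. In the last slot of a plan, either $u=0$ or $\mu=p_c$. There $R\le(1-\eta)r^*$, where $\eta=1-\max\{\beta,(1-\beta)^{1/\alpha}\}>0$.

In every slot, some copy is at the end of a plan. By linearity of (1), AFHC has $R[t]\le(1-\eta/(w+1))r^*$ for all $t$. Since $\sum_tu[t]\ge\sum_tR[t]$, its reward is at most $\sum_t(U_\alpha(R[t])-p_cR[t])$. The constant rate $r^*$ earns $T(U_\alpha(r^*)-p_cr^*)-O(1)$. Letting $T\to\infty$ bounds the ratio by

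$$f\big((1-\eta/(w+1))^\alpha\big)=1-\Theta(1/w^2).\qquad∎$$

## VI. Proportional Fairness and Service Differentiation

The exponent in Theorem 1 vanishes as $\alpha\to1$. The next theorem shows that at $\alpha=1$ the range of the capacities starts to matter. We measure loss additively, since logarithmic rewards can be negative.

**Theorem 3.** *Consider the basic model.*

*(a) In Case L, if $\varepsilon_L\le1/2$, then $\text{Reward(OPT)}-\text{Reward(RHC)}\le TW\varepsilon_L^2$.*

*(b) Let $U(r)=\log r$, with no bound on $c[t]$. For every $\beta$, $w$ and online algorithm, even one that is randomized and knows $T$, there is an instance with two unit-weight flows and $T=2(w+1)$ on which the expected loss is at least $T/100$.*

For fixed weights, price and $\beta$, part (a) says that a window of order $\log c_{\max}+\log(1/\delta)$ gives per-slot loss $\delta$. Part (b) says that no window independent of $c_{\max}$ can do so for small $\delta$.

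*Proof.* (a) For both utilities, the gap between the two summands in Lemma 4 is at most $\omega_i(\theta-1-\log\theta)$. This is at most $\omega_i\varepsilon_L^2$ for $\theta\in[1-\varepsilon_L,1]$. Apply Theorem 2 and sum over flows and slots.

(b) Put $n=w+1$, $\beta_1=\beta$ and $\beta_2=\delta$, and let $\delta\to0$. Set $c[1]=\delta^{-n}$ and $c[t]=0$ for $2\le t\le n$. For $n<t\le2n$, set $c[t]=\delta^{-n-1}$ in scenario A and $c[t]=\delta^{-1/2}$ in scenario B. Let $x$ be the share of $c[1]$ given to flow 1. All $o(1)$ terms below are uniform in $x$.

For $t\le n$, in both scenarios,

$$R_1[t]\le(1-\beta)\beta^{t-1}\delta^{-n}(x+o(1)),\qquad R_2[t]\le\delta^{t-1-n}(1-x+o(1)).$$

In scenario B, the first bound also holds for $t>n$, while $R_2[t]\le\delta^{-1/2}(1+o(1))$ there.

In scenario A, the state left after slot $n$ and the cellular link together amount to raising the last $n$ capacities by a factor of at most $1+o(1)$. This improves the best reward of those slots by $o(1)$.

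So, for constants $K_A$ and $K_B$ independent of $x$, the two rewards are at most

$$K_A+n\log(x+o(1))+n\log(1-x+o(1))+o(1),$$

$$K_B+2n\log(x+o(1))+n\log(1-x+o(1))+o(1).$$

OPT attains these bounds up to $o(1)$, with $x=1/2$ and $x=2/3$ respectively, without using the cellular link. By concavity, we may again take $x$ to be the expected share.

If $x\ge0.59$, then $4x(1-x)<0.97$. If $x\le0.59$, then $\frac{27}{4}x^2(1-x)<0.97$. One of the two losses is therefore at least $0.03n-o(1)$, which exceeds $T/100$ for small $\delta$. ∎

Lemma 1 also shows what the discount factor controls.

**Theorem 4.** *Consider the general model with $U=U_\alpha$, any $\alpha>0$ and any weights. In the solution of P1, if $\beta_m\ge\beta_k$ and $u_m[t]>0$, then $u_k[t]>0$.*

*Proof.* Since $R[0]=0$, all flows are served in slot 1, and $q_m[1]=q_k[1]$. By Lemma 1, $\rho[s]=q_m[s]/q_k[s]\le1$ for all $s$.

Suppose that $u_m[t]>0=u_k[t]$ for some $t>1$. Then $q_m[t]=\pi[t]\ge q_k[t]$, so $\rho[t]=1$ and (5) holds. The strict form of the claim in Lemma 1 gives $\rho[t-1]>1$, a contradiction. ∎

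Thus, in every slot, the flows served are those with discount factor below a threshold. A more delay-tolerant flow transmits in a subset of the slots used by a less tolerant one, including among the slots in which the cellular link is on. The longest gap between services is nondecreasing in the discount factor, and no choice of weights can reverse this order.

## VII. Numerical Results

We evaluate the formulas of Theorem 1 at $\alpha=1/2$ and $\beta=0.95$, values used in the simulations of [1]. Here $f(\theta)=\theta(2-\theta)$ and $\kappa^*=2/(2-\varepsilon)$.

| $w+1$ | RHC: $1-\beta^{w+1}$ | Optimal: $1-(\varepsilon/(2-\varepsilon))^2$ |
|---|---|---|
| 4 | 0.185 | 0.324 |
| 20 | 0.642 | 0.817 |
| 45 | 0.901 | 0.965 |
| 90 | 0.990 | 0.997 |

A guarantee of $99\%$ takes 90 visible slots with RHC and 67 with $\text{RHC}_{\kappa^*}$. In the general model, no algorithm can give it with fewer than 67. For the utilities that it covers, the AFHC bound of [1] needs at least 1900 slots to certify the same level, since $G\ge D$. These are worst-case figures, and the Markov channels simulated in [1] give much higher ratios at short windows.

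## VIII. Conclusion

We have determined the value of exact look-ahead in α-fair DRUM for $0<\alpha<1$. Plain RHC computes the prescient optimum for slightly altered priorities, and its loss decays at the best possible exponential rate. With time-varying priced interfaces and an unknown horizon, one rescaling of prices makes it exactly optimal among online algorithms. The ordering of flows behind these results also gives an exponential guarantee for proportional fairness on bounded two-link channels, and a threshold structure for the prescient optimum.

Two questions remain. 1) In the basic model, we have identified the optimal loss only up to a factor depending on $\alpha$. 2) Our proof relies on a single capacity price per slot and on the ordering in Lemma 1. It does not cover flow-dependent channel gains or arbitrary concave utilities.
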